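# A Short Proof of Approximate Strong Duality for Smoothed Ergodic Resource Allocation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kalogerias, Eisen, Pappas and Ribeiro compare the optimal value of a nonconvex, infinite dimensional resource allocation problem with the dual value of a parameterized, Gaussian-smoothed surrogate. Their main theorem bounds the difference linearly in the smoothing and universality parameters. Its proof passes through two earlier duality theorems and ultimately rests on Lyapunov's convexity theorem. We give a short, self-contained proof that uses none of these results. Nonconvexity is handled by a greedy choice of signs on a grid, and the rest is one separating hyperplane and a comparison of three dual functions. One constant in the original statement must be changed: the coefficient of the universality error cannot be the norm of a multiplier of the unparameterized problem, as we show by a counterexample. We prove the theorem with a sharp replacement and no additional hypotheses, and show that the original coefficient remains valid to first order.

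**Index Terms.** Ergodic Resource Allocation, Lagrangian Duality, Gaussian Smoothing, Time Sharing, Vector Balancing.

## I. Introduction and Problem Formulation

Consider a wireless system with a random fading state $H\in\mathcal H\subseteq\mathbb R^{N_H}$. A policy $p:\mathcal H\to\mathbb R^{N_R}$ assigns resources to each state and delivers the mean service vector $F(p)\triangleq\mathbb E\{f(p(H),H)\}\in\mathbb R^{N_S}$. Given utilities $g^o:\mathbb R^{N_S}\to\mathbb R$ and $g:\mathbb R^{N_S}\to\mathbb R^{N_g}$, the *base problem* is

$$
\begin{array}{rl}
\text{maximize}& g^o(x)\\
\text{subject to}& x\le F(p),\quad g(x)\ge0,\quad (x,p)\in\mathcal X\times\mathcal P.
\end{array}\tag{1}
$$

Its optimal value is denoted by $P^*$. Vector inequalities, strict or not, are entrywise. The function $f$ need not be concave, and the set $\mathcal P$ need not be convex.

To make the search finite dimensional, one fixes a map $\phi:\mathcal H\times\mathbb R^{N_\phi}\to\mathbb R^{N_R}$ and a set $\Theta$ such that $\phi(\cdot,\theta)\in\mathcal P$ for all $\theta\in\Theta$. With $\bar f(\theta)\triangleq F(\phi(\cdot,\theta))$, the *parameterized problem* is

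$$
\begin{array}{rl}
\text{maximize}& g^o(x)\\
\text{subject to}& x\le \bar f(\theta),\quad g(x)\ge0,\quad (x,\theta)\in\mathcal X\times\Theta.
\end{array}\tag{2}
$$

Kalogerias, Eisen, Pappas and Ribeiro [1] smooth (2) by Gaussian convolution, so that gradients can be estimated from function values. Their main result [1, Theorem 15 and Corollary 16] says that the dual value of the smoothed problem is close to $P^*$.

The known proof has four layers. First, [1] compares the smoothed and unsmoothed duals through a series of results on feasibility and dual attainment. It then imports the parameterization bound of Eisen et al. [2, Theorem 1]. That bound uses strong duality of (1), proved in [3] following [4], [5]. Strong duality in turn rests on Lyapunov's convexity theorem, whose standard short proof [6] uses weak-star compactness and the Krein–Milman theorem. The most recent treatments we know of also invoke Lyapunov's theorem [7] or an infinite dimensional extension of it [8]. Our contributions are the following.

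**Time Sharing without Lyapunov's Theorem (Section II).** It suffices to imitate, approximately, an equal mixture of two policies. We do this by assigning one of the two policies to each cube of a fine grid, one cube at a time.

**A Direct Proof of the Gap Bound (Sections III and IV).** The theorem then follows by evaluating three dual functions at each other's minimizers. We do not need differentiability or feasibility of the surrogate, monotonicity of the utilities, or existence of primal solutions. Beyond basic integration theory, the only outside tool is separation of convex sets in Euclidean space.

**The Universality Coefficient (Section V).** As printed, [1, Theorem 15] multiplies the universality error by the norm of an optimal multiplier of (1). We show that this inequality, inherited from [2], is false. It becomes true, and sharp, with a multiplier of (2). The other terms of the theorem and its linear rate are unchanged.

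We work in the setting of [1], [2]. All maps are Borel, $\mathcal X$ is convex, and $g^o$ and the entries $g^i$ of $g$ are concave on $\mathbb R^{N_S}$. The vector $f(p(H),H)$ is integrable for each $p\in\mathcal P$, and $P^*$ is finite. The set $\mathcal P$ is given by pointwise constraints, which we use only through the property

$$
p\mathbf 1_E+q\mathbf 1_{E^c}\in\mathcal P\quad\text{for all }p,q\in\mathcal P\text{ and all Borel }E.\tag{3}
$$

Assumptions 1–5 below are introduced as they are needed. They are implied, respectively, by Assumptions 4, 1, 2, 3 and 6 of [1].

## II. Time Sharing via Sign Balancing

This section contains the only step that deals with nonconvexity.

**Assumption 1.** The law of $H$ is nonatomic. In particular, $\mathbb P(H=h)=0$ for every $h$.

The next statement is a known weak form of Lyapunov's theorem. Balancing small vectors to obtain such statements is also a classical idea; see Loeb [9] and Kadets [10], and the related approximate purification of mixed strategies in [11]. Here a fixed grid and a single estimate suffice.

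**Lemma 1 (Approximate Time Sharing).** *Under Assumption 1, the closure $\mathcal R$ of $\{F(p):p\in\mathcal P\}$ is convex.*

*Proof.* Fix $p,q\in\mathcal P$ and put $u(h)\triangleq\frac12[f(p(h),h)-f(q(h),h)]$. Partition $\mathbb R^{N_H}$ into half-open cubes $Q_1,Q_2,\dots$ of side $1/n$, and let $a_j\triangleq\mathbb E\{u(H)\mathbf 1_{Q_j}(H)\}$. Choose signs $\sigma_j\in\{-1,1\}$ successively so that

$$
\Big\langle\sigma_ja_j,\ \sum_{i<j}\sigma_ia_i\Big\rangle\le0.
$$

Then step $j$ increases the squared Euclidean norm of the partial sum by at most $\|a_j\|_2^2$.

Let $p_n$ equal $p$ on the cubes with $\sigma_j=1$, and $q$ on the others. By (3), $p_n\in\mathcal P$. Moreover, $F(p_n)-\frac12[F(p)+F(q)]=\sum_j\sigma_ja_j$, where the series converges absolutely because $u(H)$ is integrable.

Let $H'$ be an independent copy of $H$, and set $W\triangleq\|u(H)\|_2\|u(H')\|_2$. By independence, $W$ is integrable and $\|a_j\|_2^2\le\mathbb E\{W\mathbf 1_{\{H,H'\in Q_j\}}\}$. Hence

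$$
\Big\|F(p_n)-\frac{F(p)+F(q)}2\Big\|_2^2\le\sum_j\|a_j\|_2^2\le\mathbb E\big\{W\mathbf 1_{\{\|H-H'\|_\infty\le1/n\}}\big\}.
$$

Since $\mathbb P(H=H')=0$, the right side tends to zero as $n\to\infty$, by dominated convergence. Thus $\frac12[F(p)+F(q)]\in\mathcal R$. Passing to limits, the closed set $\mathcal R$ contains the midpoint of any two of its points, so it is convex. ∎

## III. The Smoothed Surrogate

Let $U_S\in\mathbb R^{N_S}$ and $U_R\in\mathbb R^{N_\phi}$ be standard Gaussian vectors independent of $H$. For $\mu=(\mu_S,\mu_R)\ge0$ and $i\in\{o,1,\dots,N_g\}$, define

$$
g^i_\mu(x)\triangleq\mathbb E\{g^i(x+\mu_SU_S)\},\qquad
\bar f_\mu(\theta)\triangleq\mathbb E\{f(\phi(H,\theta+\mu_RU_R),H)\}.
$$

Given a slack function $\mathsf S:\mathbb R_+\to\mathbb R_+^{N_S}$, the surrogate of [1] is

$$
\begin{array}{rl}
\text{maximize}& g^o_\mu(x)\\
\text{subject to}& x+\mathsf S(\mu_R)\le \bar f_\mu(\theta),\quad g_\mu(x)\ge0,\quad (x,\theta)\in\mathcal X\times\Theta.
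\end{array}\tag{4}
$$

**Assumption 2.** Each $g^i$, including $g^o$, is $L_g^i$-Lipschitz on $\mathbb R^{N_S}$. For each entry $f^i$ of $f$ and all $\theta,\theta'\in\mathbb R^{N_\phi}$,

$$
\|f^i(\phi(H,\theta),H)-f^i(\phi(H,\theta'),H)\|_{\mathcal L_2}\le L_f^i\|\theta-\theta'\|_2.
$$

**Assumption 3.** $\mathsf S(\mu_R)\to\mathsf S(0)=0$ as $\mu_R\downarrow0$.

Write $c_S\triangleq(L_g^1,\dots,L_g^{N_g})$ and $c_R\triangleq(L_f^1,\dots,L_f^{N_S})$. We need only the standard value estimate for Gaussian smoothing [12].

**Lemma 2 (Smoothing Error).** *Under Assumption 2, the smoothed functions are finite on $\mathcal X$ and $\Theta$, and there they satisfy, entrywise,*

$$
-\mu_S\sqrt{N_S}\,L_g^i\le g^i_\mu-g^i\le0,\qquad|\bar f_\mu-\bar f|\le\mu_R\sqrt{N_\phi}\,c_R.
$$

*Proof.* A standard Gaussian $U\in\mathbb R^N$ has $\mathbb E\|U\|_2\le\sqrt N$. Therefore $\mathbb E|g^i(x+\mu_SU_S)-g^i(x)|\le\mu_S\sqrt{N_S}L_g^i$, and Jensen's inequality gives $g^i_\mu\le g^i$. Likewise, integrating first over $H$ and using $\|\cdot\|_{\mathcal L_1}\le\|\cdot\|_{\mathcal L_2}$,

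$$
\mathbb E\big|f^i(\phi(H,\theta+\mu_RU_R),H)-f^i(\phi(H,\theta),H)\big|\le\mu_R\sqrt{N_\phi}\,L_f^i.\qquad∎
$$

## IV. Lagrangian Duality

For $\lambda=(\lambda_S,\lambda_R)\in\mathbb R_+^{N_g}\times\mathbb R_+^{N_S}$, the dual functions of (1), (2) and (4) are

$$
\begin{aligned}
D(\lambda)&\triangleq\sup_{\mathcal X\times\mathcal P}\big[g^o(x)+\langle\lambda_S,g(x)\rangle+\langle\lambda_R,F(p)-x\rangle\big],\\
D_\phi(\lambda)&\triangleq\sup_{\mathcal X\times\Theta}\big[g^o(x)+\langle\lambda_S,g(x)\rangle+\langle\lambda_R,\bar f(\theta)-x\rangle\big],\\
D_{\phi,\mu}(\lambda)&\triangleq\sup_{\mathcal X\times\Theta}\big[g^o_\mu(x)+\langle\lambda_S,g_\mu(x)\rangle+\langle\lambda_R,\bar f_\mu(\theta)-x-\mathsf S(\mu_R)\rangle\big].
\end{aligned}
$$

As suprema of affine functions, they are lower semicontinuous with values in $(-\infty,\infty]$. Restricting the first supremum to feasible pairs gives weak duality, $D\ge P^*$. Also, $D_{\phi,0}=D_\phi$. The quantity of interest is $D^*_{\phi,\mu}\triangleq\inf_{\lambda\ge0}D_{\phi,\mu}(\lambda)$.

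**Assumption 4.** Some $(x^\dagger,\theta^\dagger)\in\mathcal X\times\Theta$ satisfies $g(x^\dagger)>0$ and $\bar f(\theta^\dagger)-x^\dagger>0$.

**Assumption 5.** There is $L<\infty$ such that $\|F(p)-F(q)\|_\infty\le L\,\mathbb E\|p(H)-q(H)\|_\infty$ for all $p,q\in\mathcal P$.

As in [1], [2], we call $\phi$ *$\epsilon$-universal* if every $p\in\mathcal P$ admits a $\theta\in\Theta$ with $\mathbb E\|p(H)-\phi(H,\theta)\|_\infty<\epsilon$.

### A. The Three Dual Functions

We first produce a multiplier for (1). This is the usual Slater argument, applied to a closure as in [8].

**Lemma 3 (Base Multiplier).** *Under Assumptions 1 and 4, there is $\lambda^*\ge0$ with $D(\lambda^*)=P^*$.*

*Proof.* By Lemma 1 and concavity of the utilities, the set

$$
\mathcal C\triangleq\big\{z:\ z\le\big(g^o(x)-P^*,\ g(x),\ r-x\big)\text{ for some }(x,r)\in\mathcal X\times\mathcal R\big\}
$$

is convex. It contains no $z>0$. Otherwise, replacing $r$ by a sufficiently close $F(p)$ would give a feasible pair for (1) with value above $P^*$.

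Hence some nonzero $w=(\lambda_0,\lambda_S,\lambda_R)$ satisfies $\langle w,z\rangle\le\langle w,y\rangle$ for all $z\in\mathcal C$ and $y>0$. Sending any one entry of $y$ to infinity shows that $w\ge0$. Sending $y$ to zero shows that

$$
\lambda_0\big(g^o(x)-P^*\big)+\langle\lambda_S,g(x)\rangle+\langle\lambda_R,F(p)-x\rangle\le0\quad\text{on }\mathcal X\times\mathcal P.
$$

The pair $(x^\dagger,\phi(\cdot,\theta^\dagger))$ rules out $\lambda_0=0$. So $\lambda^*\triangleq(\lambda_S,\lambda_R)/\lambda_0$ satisfies $D(\lambda^*)\le P^*$, and weak duality gives equality. ∎

To compare the dual functions, we use the error terms of [1]:

$$
\begin{aligned}
\Gamma^l_\mu(\lambda)&\triangleq\mu_S\sqrt{N_S}\big(L_g^o+\langle\lambda_S,c_S\rangle\big)+\big\langle\lambda_R,\ \mu_R\sqrt{N_\phi}\,c_R+\mathsf S(\mu_R)\big\rangle,\\
\Gamma^r_\mu(\lambda)&\triangleq\big\langle\lambda_R,\ \mu_R\sqrt{N_\phi}\,c_R-\mathsf S(\mu_R)\big\rangle.
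\end{aligned}
$$

Let $\eta_\mu$ be the largest coefficient of the affine function $\Gamma^l_\mu$, including its constant term. By Assumption 3, $\eta_\mu\to0$ as $\mu\to0$. For $\lambda\ge0$,

$$
|\Gamma^r_\mu(\lambda)|\le\Gamma^l_\mu(\lambda)\le\eta_\mu(1+\|\lambda\|_1).\tag{5}
$$

The following pointwise comparisons are those underlying [2] and [1, Lemma 8].

**Lemma 4 (Dual Comparison).** *Let Assumptions 2 and 5 hold, and let $\phi$ be $\epsilon$-universal. For all $\lambda\ge0$ and $\mu\ge0$,*

$$
D(\lambda)-L\epsilon\|\lambda_R\|_1\le D_\phi(\lambda)\le D(\lambda),\tag{6}
$$

$$
D_\phi(\lambda)-\Gamma^l_\mu(\lambda)\le D_{\phi,\mu}(\lambda)\le D_\phi(\lambda)+\Gamma^r_\mu(\lambda).\tag{7}
$$

*Proof.* Every $\bar f(\theta)$ with $\theta\in\Theta$ equals some $F(p)$, and every $F(p)$ is within $L\epsilon$ of some such $\bar f(\theta)$ in the maximum norm. This gives (6). By Lemma 2, the bracket defining $D_{\phi,\mu}$ minus the bracket defining $D_\phi$ lies in $[-\Gamma^l_\mu(\lambda),\Gamma^r_\mu(\lambda)]$ at every $(x,\theta)$. Taking suprema gives (7). ∎

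### B. Approximate Strong Duality

We can now prove the main theorem.

**Theorem 5 (Duality Gap of the Smoothed Surrogate).** *Let Assumptions 1–5 hold, and let $\phi$ be $\epsilon$-universal. There are $\mu_S^\dagger,\mu_R^\dagger>0$ such that, for $\mu\in B\triangleq[0,\mu_S^\dagger]\times[0,\mu_R^\dagger]$, minimizers of $D_{\phi,\mu}$ exist and are bounded uniformly in $\mu$.*

*Choose any minimizers $\lambda^*_{\phi,\mu}$, and let $\lambda^\dagger$ be their finite entrywise supremum over $B$. Put $\lambda^*_\phi\triangleq\lambda^*_{\phi,0}$ and $\kappa\triangleq\|\lambda^*_{\phi,R}\|_1$. Then, for all $\mu\in B$,*

$$
\boxed{-\big(\Gamma^l_\mu(\lambda^*_{\phi,\mu})+\kappa L\epsilon\big)\le D^*_{\phi,\mu}-P^*\le\Gamma^r_\mu(\lambda^*_\phi),}\tag{8}
$$

*and $\Gamma^l_\mu(\lambda^*_{\phi,\mu})\le\Gamma^l_\mu(\lambda^\dagger)$. If $\mathsf S(\mu_R)=C\mu_R\sqrt{N_\phi}$ for a vector $C\ge0$, then*

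$$
\boxed{-\big(\mu_S\Sigma^l_S+\mu_R\Sigma^l_R+\kappa L\epsilon\big)\le D^*_{\phi,\mu}-P^*\le\mu_R\Sigma^r_R,}\tag{9}
$$

*where*

$$
\begin{gathered}
\Sigma^l_S\triangleq\big(L_g^o+\langle\lambda^\dagger_S,c_S\rangle\big)\sqrt{N_S},\qquad
\Sigma^l_R\triangleq\langle\lambda^\dagger_R,c_R+C\rangle\sqrt{N_\phi},\\
\Sigma^r_R\triangleq\langle\lambda^*_{\phi,R},c_R-C\rangle\sqrt{N_\phi}.
\end{gathered}
$$

*If moreover $C\ge c_R$, both upper bounds are nonpositive.*

*Proof.* Let $s>0$ be the smallest entry of $(g(x^\dagger),\bar f(\theta^\dagger)-x^\dagger)$, so that $D_\phi(\lambda)\ge g^o(x^\dagger)+s\|\lambda\|_1$. Choose $B$ so that $\eta_\mu\le s/2$ on $B$. With $\lambda^*$ from Lemma 3, inequalities (5)–(7) give, for $\mu\in B$,

$$
D_{\phi,\mu}(\lambda)\ge g^o(x^\dagger)+\tfrac s2(\|\lambda\|_1-1),\qquad
D_{\phi,\mu}(\lambda^*)\le P^*+\tfrac s2(1+\|\lambda^*\|_1).
$$

Neither right side depends on $\mu$. So the nonempty closed sets $\{\lambda\ge0:D_{\phi,\mu}(\lambda)\le D_{\phi,\mu}(\lambda^*)\}$ all lie in one ball. By lower semicontinuity, minimizers exist, and they lie in that ball.

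Next, (6) gives $D_\phi(\lambda^*_\phi)\le D_\phi(\lambda^*)\le D(\lambda^*)=P^*$. Together with (7), this yields

$$
D^*_{\phi,\mu}\le D_{\phi,\mu}(\lambda^*_\phi)\le P^*+\Gamma^r_\mu(\lambda^*_\phi).
$$

In the other direction, (7), minimality of $\lambda^*_\phi$, (6) and weak duality yield, in this order,

$$
D^*_{\phi,\mu}+\Gamma^l_\mu(\lambda^*_{\phi,\mu})\ge D_\phi(\lambda^*_{\phi,\mu})\ge D_\phi(\lambda^*_\phi)\ge D(\lambda^*_\phi)-\kappa L\epsilon\ge P^*-\kappa L\epsilon.
$$

This proves (8). Since $\Gamma^l_\mu$ has nonnegative coefficients, $\Gamma^l_\mu(\lambda^*_{\phi,\mu})\le\Gamma^l_\mu(\lambda^\dagger)$. For the linear slack, $\Gamma^l_\mu(\lambda^\dagger)=\mu_S\Sigma^l_S+\mu_R\Sigma^l_R$ and $\Gamma^r_\mu(\lambda^*_\phi)=\mu_R\Sigma^r_R$, which gives (9). Finally, $\Sigma^r_R\le0$ when $C\ge c_R$. ∎

The multipliers in Theorem 5 depend on $\phi$, which generally changes as $\epsilon\to0$. The next result removes this dependence and gives [1, Corollary 16] with an explicit constant.

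**Corollary 6 (Uniform Rate).** *Under the hypotheses of Theorem 5, let $(x_0,p_0)$ be any strictly feasible pair of (1). Let $s_0>0$ be the smallest entry of $(g(x_0),F(p_0)-x_0)$, and put $K\triangleq(P^*-g^o(x_0))/s_0$. Whenever $\eta_\mu+L\epsilon\le s_0$,*

$$
\boxed{|D^*_{\phi,\mu}-P^*|\le(1+K)(\eta_\mu+L\epsilon).}\tag{10}
$$

*For $\mathsf S(\mu_R)=C\mu_R\sqrt{N_\phi}$, the gap is therefore $\mathcal O(\mu_S\sqrt{N_S}+\mu_R\sqrt{N_\phi}+\epsilon)$, with a constant depending only on $K$, $\|C\|_\infty$ and the largest Lipschitz constant. If $C\ge c_R$, then also $D^*_{\phi,\mu}\le P^*$.*

*Proof.* Weak duality and evaluation at $(x_0,p_0)$ give the classical estimate

$$
D(\lambda)-P^*\ge s_0\max\{0,\ \|\lambda\|_1-K\}.\tag{11}
$$

In particular, $\|\lambda^*\|_1\le K$. Put $\rho\triangleq\eta_\mu+L\epsilon$. By (5)–(7),

$$
D(\lambda)-\rho(1+\|\lambda\|_1)\le D_{\phi,\mu}(\lambda)\le D(\lambda)+\rho(1+\|\lambda\|_1).
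$$

At $\lambda^*$, the right side is at most $P^*+\rho(1+K)$. Since $\rho\le s_0$, (11) gives $D(\lambda)\ge P^*+\rho(\|\lambda\|_1-K)$, so the left side is at least $P^*-\rho(1+K)$ for every $\lambda\ge0$. This proves (10), and the rate follows from the definition of $\eta_\mu$. If $C\ge c_R$, then $\Gamma^r_\mu\le0$, so $D_{\phi,\mu}(\lambda^*)\le D(\lambda^*)=P^*$. ∎

## V. A Counterexample & Discussion

Theorem 5 differs from [1, Theorem 15] in one substantive respect: the latter has $\|\lambda^*\|$, for a minimizer $\lambda^*$ of $D$, in place of $\kappa$. (It also omits the factor $\sqrt{N_\phi}$ once when specifying the linear slack. We follow the normalization under which [1, Theorem 11] defines the constants $\Sigma$.) We now show that the coefficient has to change, and that the change costs nothing to first order.

**Proposition 7 (The Universality Coefficient).**

*(a) There is a base problem such that, for every $\epsilon>0$, some $\epsilon$-universal $\phi$ satisfies all hypotheses of [1, Theorem 15], yet the lower bound in (8) with $\|\lambda^*\|$ in place of $\kappa$ fails for all sufficiently small $\mu\ge0$, in any norm.*

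*(b) In (8), $\kappa$ cannot be replaced by $c\kappa$ for any constant $c<1$.*

*(c) Fix a base problem, and let $\lambda^*$ be a minimizer of $D$ for which $\|\lambda^*_R\|_1$ is largest. Then $\kappa\le\|\lambda^*_R\|_1+o(1)$ as $\epsilon\to0$, uniformly over parameterizations satisfying the hypotheses of Theorem 5.*

*Proof.* (a) Let all dimensions be one, and let $H$ be uniform on $[0,1]$. Let $\mathcal P$ consist of all Borel maps into $[0,1]$, and take

$$
\mathcal X=[0,1],\quad f(p,h)=p,\quad g\equiv1,\quad g^o(x)=-\sqrt{1+(1-x)^2},\quad\mathsf S(\mu_R)=\mu_R.
$$

The utilities are concave and $1$-Lipschitz on $\mathbb R$, and nondecreasing on $\mathcal X$. We have $L=1$ and $P^*=-1$, attained at $x=1$, $p\equiv1$. Substituting $t=1-x$,

$$
D(\lambda)=\lambda_S+\max_{0\le t\le1}\big(\lambda_Rt-\sqrt{1+t^2}\big).
$$

This equals $-1$ at $\lambda=0$ and exceeds $-1$ elsewhere, because $\sqrt{1+t^2}$ has zero derivative at $t=0$. So $\lambda^*=0$ is the unique minimizer.

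Fix $0<\delta<\min\{\epsilon,1\}$, and let $(q_k)_{k\in\mathbb Z}$ be an $\mathcal L_1$-dense family in $\mathcal P$ with $q_0\equiv1$. Take $\Theta=\mathbb R$, set $\phi(\cdot,k)=(1-\delta)q_k$, and interpolate linearly between consecutive integers. Then $\phi$ takes values in $[0,1-\delta]$ and is $1$-Lipschitz in $\theta$, so we may take $c_R=1$. It is $\epsilon$-universal because

$$
\mathbb E|p(H)-\phi(H,k)|\le\mathbb E|p(H)-q_k(H)|+\delta.
$$

In (2), the point $(x,\theta)=((1-\delta)/2,\,0)$ is strictly feasible and $(1-\delta,\,0)$ is optimal. Thus all hypotheses of [1] hold.

At $\lambda=(0,(g^o)'(1-\delta))\ge0$, concavity gives

$$
D_\phi(\lambda)=\max_{x\in[0,1]}\big[g^o(x)+\lambda_R(1-\delta-x)\big]=g^o(1-\delta)=-\sqrt{1+\delta^2}.
$$

Since $\Gamma^r_\mu\equiv0$, (7) yields $D^*_{\phi,\mu}-P^*\le1-\sqrt{1+\delta^2}<0$ for every $\mu$. The lower bound with $\|\lambda^*\|=0$ in place of $\kappa$ is $-\Gamma^l_\mu(\lambda^*_{\phi,\mu})$. It vanishes at $\mu=0$ and, by (5) and Theorem 5, tends to zero as $\mu\to0$. It therefore fails for all small $\mu$.

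(b) In the same example, take $g^o(x)=x$ and $\mu=0$. Then $P^*=1$ and

$$
D_\phi(\lambda)=\lambda_S+\max\{(1-\delta)\lambda_R,\ 1-\delta\lambda_R\}.
$$

The unique minimizer is $(0,1)$, with value $1-\delta$. So $\kappa=L=1$ and the gap is $\delta$, which can be arbitrarily close to $\epsilon$ when $\epsilon\le1$.

(c) The minimizers of $D$ form a compact set by (11), so $\lambda^*$ can be chosen as stated. From (6) and $D_\phi(\lambda^*_\phi)\le P^*$ we get

$$
D(\lambda^*_\phi)\le P^*+L\epsilon\|\lambda^*_\phi\|_1.
$$

With (11), this gives $\|\lambda^*_\phi\|_1\le2K$ once $L\epsilon\le s_0/2$. Along any sequence of parameterizations with $\epsilon\to0$, the multipliers $\lambda^*_\phi$ are therefore bounded, and by lower semicontinuity each cluster point minimizes $D$. Hence $\limsup\kappa\le\|\lambda^*_R\|_1$ along every such sequence, which is the claim. ∎

**Remark 8.** For constrained reinforcement learning, Paternain et al. [13, Theorem 2] state their bound with the multiplier of a tightened problem. That form is available here too. If $\lambda^\epsilon$ minimizes $D(\lambda)-L\epsilon\|\lambda_R\|_1$ over $\lambda\ge0$, then (6) and weak duality give $D_\phi\ge P^*-L\epsilon\|\lambda^\epsilon_R\|_1$. Thus (8) and (9) also hold with $\|\lambda^\epsilon_R\|_1$ in place of $\kappa$.

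## VI. Conclusion

The duality gap bound for smoothed ergodic resource allocation follows from a greedy choice of signs, a separating hyperplane, and pointwise comparison of dual functions. No theorem on vector measures and no earlier duality result is required. The coefficient of the universality error in [1] has to be corrected, and the multiplier of the parameterized problem gives a sharp replacement. The original inequality holds up to an $o(\epsilon)$ term, with the $\ell_1$ norm of a largest base multiplier, and the linear rate holds with an explicit constant.
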